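# On the worth of a function evaluation: the optimal convergence curve for Gaussian least squares, with or without useless variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Comparison-based algorithms tolerate useless variables, but they are usually thought to be slower than algorithms which read fitness values. We determine what both kinds can achieve on least squares with $m$ equations, $d$ unknowns and independent standard Gaussian coefficients. When $d\ge m$, the set of optima has codimension $m$. Let $m\to\infty$ with $d/m\to\beta>0$, and allow $tm$ evaluations for a fixed $t$. We prove that the best achievable fitness, relative to its value at the origin, tends to $1/Y_\beta(t)$, where
$$Y_\beta(t)=1+\int_{\max(0,t-\beta)}^tY_\beta(s)\,ds .$$
The lower bound covers all randomised algorithms with exact values. A comparison-based algorithm comes arbitrarily close to it. For $\beta>1$, the curve decays at the rate $\varphi>0$ which solves $\varphi=1-e^{-\beta\varphi}$. As $\beta\to1$, this rate is asymptotically twice that of conjugate gradients with finite differences.

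## 1 Introduction

Many fitness functions are constant along most directions of the search space. Berthier and Teytaud [5] argued that the codimension $m$ of the set of optima should then replace the dimension $d$ in complexity bounds, and proved such bounds for comparison-based algorithms on rotated sphere functions. They presented this resilience as a compensation for a modest convergence rate. Two questions remain. How does the best possible speed depend on the number of useless directions? And how many evaluations are lost by using comparisons only? We answer both, including the constants, for large Gaussian least-squares problems.

**Notations.** The fitness is
$$f(x)=|Ax-b|^2/m,\qquad x\in\mathbb R^d,$$
where $A\in\mathbb R^{m\times d}$ and $b\in\mathbb R^m$ are unknown and have independent $N(0,1)$ entries. Thus $f(0)\to1$ in probability. If $d\ge m$, then $f$ has $d-m$ useless variables up to a rotation. If $d\le m$, its optimum is unique.

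An algorithm evaluates $f$ anywhere in $\mathbb R^d$ and outputs a point $\hat x$. It is measurable, may be randomised, and has unlimited precision and computing power. We write $|\cdot|$ for Euclidean and Frobenius norms and $\|\cdot\|$ for the operator norm. "With high probability" means with probability tending to one as $m\to\infty$.

**Impact of useless directions on the best rate.** The solution of the equation in the abstract is
$$Y_\beta(t)=\sum_{0\le k\le t/\beta}\frac{(k\beta-t)^k}{k!}\,e^{t-k\beta},\qquad Y_\infty(t)=e^t.$$
It also occurs in Erlang's waiting-time formula for queues with constant service time. Theorems 1 and 2 show that $1/Y_\beta(t)$ is the optimal fitness after $tm$ evaluations. In this model, extra unknowns enlarge the set of optima and improve the conditioning. The optimal rate rises from $0$ at $d=m$ to about 80% of its supremum at $d=2m$.

**Runtimes with large populations.** Consider fixed integers $q,T\ge1$. A *$(q,T)$-algorithm* uses $T$ generations of $\lfloor d/q\rfloor$ points, all points of a generation being chosen before any of them is evaluated. It may also make $o(m)$ single evaluations, at any time. For finite $\beta$, the optimal fitness of such algorithms turns out to be $1/Y^q_T$, where
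$$Y^q_g=1+\frac\beta q\sum_{j=\max(0,g-q)}^{g-1}Y^q_j .\tag{1}$$

## 2 Theoretical analysis: the optimal fitness for a given number of evaluations

We review earlier work, then prove the lower bound (Section 2.1) and the upper bound (Section 2.2).

The lower bounds for comparisons in [5,10,13] count bits, so they do not apply to real-valued answers. Arnold [2] showed that optimally weighted recombination has normalised progress approaching $1/2$ per evaluation on the sphere; see [1] for general quadratics. This is an optimum within a family of evolution strategies. Likewise, the lower bound of [12] assumes isotropic sampling.

For unrestricted algorithms with exact values, [15,22] give nearly quadratic lower bounds on nonsmooth convex functions. The closest work is that of Dorn et al. [8]. They determine the complexity of smooth convex quadratics up to a constant factor, and prove $\Omega(d\min(d,\sqrt\kappa))$ for condition number $\kappa$. They also treat evaluations as linear measurements of a Wishart matrix, and control its inverse by a trace identity. Their bound with a logarithm of the precision uses non-quadratic functions. They leave the joint dependence on precision and growing $\kappa$ open, as does [21] for deterministic algorithms.

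When full gradients are available, Wishart lower bounds appear in [6], and exact average-case curves in [16,17]. Here the unit of cost is one scalar, and the algorithm may adapt after each one.

Our proof borrows the maximum-entropy Gaussian approximation of [3] and Csiszár's Pythagorean identity [7]. The norm of a sum of squared matrices was used to control systems of quadratic equations in [4].

### 2.1 Lower bound

**Theorem 1.** *Consider fixed $t,\delta>0$, and let $m\to\infty$ with $d/m\to\beta\in(0,\infty]$.*

*(i) Every algorithm using at most $tm$ evaluations has $f(\hat x)\ge1/Y_\beta(t)-\delta$ with high probability.*

*(ii) If $\beta<\infty$ and $q,T$ are fixed, every $(q,T)$-algorithm has $f(\hat x)\ge 1/Y^q_T-\delta$ with high probability.*

**Remarks.** For finite $\beta$, the proof also allows exact directional derivatives, each counted as one evaluation. It uses three standard facts about a standard Gaussian vector $g$ [19,20].

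- *Concentration.* If $\psi$ is $L$-Lipschitz, then $\operatorname{Var}\psi(g)\le L^2$ and $\mathbb Ee^{s\psi(g)}\le e^{s\mathbb E\psi(g)+s^2L^2/2}$.
- *Matrix series.* For $k\times k$ matrices $X_j$, we have $\mathbb E\|\sum g_jX_j\|\le\sqrt{2a\ln 2k}$, where $a=\max(\|\sum X_jX_j^\top\|,\|\sum X_j^\top X_j\|)$.
- *Sudakov's inequality.* A set with $\mathbb E\sup_x\langle g,x\rangle\le a$ contains an $r$-net of cardinality at most $\exp(Ca^2/r^2)$.

Where a map $F$ is a submersion, we integrate over its fibre $\{F=v\}$ against surface measure divided by the Jacobian of $F$. By the coarea formula, the fibre integral of a density is the density of its image under $F$.

The following lemma is used in Step 5 of the proof.

**Lemma.** *Consider the standard Gaussian density $\gamma$ on $\mathbb R^\nu$ and the functions*
$$F_j(x)=\langle l_j,x\rangle+\langle x,Q_jx\rangle-\operatorname{tr}Q_j,\qquad 1\le j\le k,$$
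*with $Q_j$ symmetric and $\langle l_i,l_j\rangle+2\langle Q_i,Q_j\rangle=\delta_{ij}$. Assume that $\sum Q_j^2\preceq\eta I$, with $\eta\ln2\nu$ below a small absolute constant. Assume that some orthogonal projection $\Pi$ fixes every $l_j$, commutes with every $Q_j$, and satisfies $\sum|\Pi Q_j|^2\le\eta k$.*

*Let $\Omega$ be the set on which the $k$ singular values of $J(x)=[\nabla F_1,\dots,\nabla F_k]$ lie in $(1/C_0,C_0)$. Then, for every $v$,*
$$\int_{\Omega\cap\{F=v\}}\gamma\le(2\pi)^{-k/2}\exp\big(Ck\sqrt{\eta\ln2\nu}+C\sqrt k\big),$$
*where $C$ depends only on $C_0$.*

**Proof of the lemma.** We thicken each fibre injectively and use the fact that $\gamma$ has total mass one.

*Step 1: thickening.* Put $\Lambda=(I+\Pi)/2$ and $Q_\alpha=\sum\alpha_jQ_j$. For a suitable $\delta_0=C\sqrt{\eta\ln2\nu}\le1/4$, the symmetric set
$$\mathcal T=\{\alpha\in\mathbb R^k:|\alpha|\le 3\sqrt k,\ \|Q_\alpha\|\le\delta_0\}$$
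has Gaussian measure at least $3/4$, by the matrix series bound.

For $(x,\alpha)\in\Omega\times\mathcal T$, let $z=x+\Lambda J(x)\alpha$. The function
$$x'\mapsto\tfrac12\langle x'-z,\Lambda^{-1}(x'-z)\rangle+\langle\alpha,F(x')\rangle$$
is strictly convex and stationary at $x$. So $x$ is the unique point of its fibre nearest to $z$ in the metric $\Lambda^{-1}$. As $J(x)$ is injective, so is the map $(x,\alpha)\mapsto(z,F(x))$. Its absolute Jacobian is
$$\mathrm{Jac}=\det(I+2\Lambda Q_\alpha)\,\det\big(J^\top(\Lambda^{-1}+2Q_\alpha)^{-1}J\big).$$
Expand the logarithm of the first factor to second order, and use $(\Lambda^{-1}+2Q_\alpha)^{-1}\succeq\Lambda/(1+2\delta_0)$. This gives
$$\gamma(z)\,\mathrm{Jac}\ge\gamma(x)\det(J^\top\Lambda J)\exp\big(\ell_x(\alpha)-p_x(\alpha)/2-C\delta_0k\big),$$
where $\ell_x$ is linear and $p_x(\alpha)=|\Lambda J\alpha|^2+4|\Lambda Q_\alpha|^2$.

We integrate over $\mathcal T$. Pairing $\alpha$ with $-\alpha$ removes $\ell_x$, since $\cosh\ge1$. For Gaussian $\alpha$, the variable $|\alpha|^2-p_x(\alpha)$ has variance at most $Ck$. Chebyshev's inequality yields
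$$\int_{\mathcal T}\gamma(z)\,\mathrm{Jac}\,d\alpha\ge(2\pi)^{k/2}\gamma(x)\det(J^\top\Lambda J)\,e^{(k-\operatorname{tr}p_x)/2-C\delta_0k-C\sqrt k}.\tag{2}$$

*Step 2: the remaining factors.* Let $s_j(x)$ be the singular values of $\Lambda^{1/2}J(x)$. Let $\mu^2=\mathbb E|\Lambda J|^2$, with expectation under $\gamma$, and put
$$\psi(x)=\Big(\sum_j(s_j(x)-1)^2\Big)^{1/2}+(|\Lambda J(x)|-\mu)_+ .$$
Since $4\Lambda^2=I+3\Pi$, we have $\mu^2+4\sum|\Lambda Q_j|^2\le k+6\eta k$. Hence, on $\Omega$,
$$\operatorname{tr}p_x\le k+6\eta k+C\sqrt k\,\psi(x),\qquad\ln\det(J^\top\Lambda J)\ge-C\sqrt k\,\psi(x).$$
We have $|J(x)-J(x')|\le2\sqrt\eta\,|x-x'|$, so $\psi$ is $4\sqrt\eta$-Lipschitz on all of $\mathbb R^\nu$.

The matrix $\mathbb EJ^\top\Lambda J-I=(2\langle\Pi Q_i,\Pi Q_j\rangle)_{ij}$ lies between $0$ and $I$ and has trace at most $2\eta k$. The variances of the entries of $J^\top\Lambda J$ sum to at most
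$$C\sum_{i,j}\big(|Q_jl_i|^2+|Q_i\Lambda Q_j|^2\big)\le C\eta k.$$
Use $|s-1|\le|s^2-1|$ for the first term of $\psi$, and concentration for the second. We get $\mathbb E\psi\le C\sqrt{\eta k}$, and therefore $\mathbb Ee^{C\sqrt k\psi}\le e^{C'k\sqrt\eta}$.

*Step 3: concluding.* Since $|z-x|\le C\sqrt k$, we have $\psi(x)\le\psi(z)+C\sqrt{\eta k}$. So (2) implies
$$(2\pi)^{k/2}\gamma(x)\le e^{C\delta_0k+C\sqrt k}\int_{\mathcal T}\gamma(z)e^{C\sqrt k\psi(z)}\,\mathrm{Jac}\,d\alpha .$$
Integrate over $x\in\Omega\cap F^{-1}(B)$, for an arbitrary Borel set $B$, and change variables. This proves the bound for almost every $v$. As $\Omega$ is open and $F$ is a submersion there, the fibre integral is lower semicontinuous in $v$. The bound thus holds for every $v$. ∎

**Proof of Theorem 1.** Steps 1–7 show that the answers behave like Gaussian variables, up to a factor $e^{o(m)}$ in their density. Steps 8 and 9 derive the curve.

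**Step 1: linear measurements.** Fix the random seed. If $\beta=\infty$, orthonormalise the successive queries and the output. The image under $A$ of each new unit vector is a fresh Gaussian vector, so the run can be simulated with $d=\lceil(t+1)m\rceil$. Since $Y_{t+1}(t)=e^t$, we may assume $\beta<\infty$.

Put $N=d+1$, $Z=[-b,A]$ and $W=Z^\top Z/m$, and let $e_0$ be the first basis vector of $\mathbb R^N$. Then $f(x)=\langle zz^\top,W\rangle$ with $z=(1,x)$. We allow any request $\langle M,W\rangle$ with $M$ symmetric. Requests come in *rounds*, a round being a generation or a single evaluation.

Make the algorithm evaluate its output and then continue with single requests. Replace any request that is a linear combination of earlier requests by an independent one. We study the first $n=\tau m$ measurements, for a fixed integer $\tau>t+1$ in case (i) and $\tau>\beta T/q+1$ in case (ii). Constants $c,C>0$ depend only on $\beta$ and $\tau$, and $m$ is large. Put
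$$\rho=m^{2/3},\qquad E=m^{11/12},\qquad\theta=m^{-1/100},\qquad L=\lceil\theta m\rceil .$$

Step 3 will insert $O(\rho)$ auxiliary measurements. Any measurement that is then linearly dependent on earlier ones is skipped; this affects $O(\rho)$ requests. By Gram–Schmidt, we may take the resulting sequence $M_1,M_2,\dots$ to be orthonormal. Write $v_j=\langle M_j,W\rangle$ and $\mathcal L_i=\operatorname{span}(M_1,\dots,M_i)$. A *transcript* $v=(v_1,\dots,v_i)$ determines $M_1,\dots,M_{i+1}$. Its *fibre* is the set of matrices $Z$ which produce it.

**Step 2: the maximum-entropy covariance.** For $\Sigma\succ0$, put $D(\Sigma)=\frac12(\operatorname{tr}\Sigma-N-\ln\det\Sigma)$. Let $\Sigma_i$ minimise $D$ subject to $\langle M_j,\Sigma\rangle=v_j$ for $j\le i$, and define
$$K_i=D(\Sigma_i),\qquad y_i=e_0^\top\Sigma_i^{-1}e_0 .$$
We set $K_i=\infty$ if the constraints are infeasible. If $x$ has been evaluated by step $i$ and $K_i<\infty$, Cauchy–Schwarz gives
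$$f(x)=z^\top\Sigma_iz\ge1/y_i.\tag{3}$$
So it suffices to bound $y_i$.

Optimality means that $\Sigma_i^{-1}-I\in\mathcal L_i$. This has two consequences. First, every feasible $\Sigma$ satisfies
$$D(\Sigma)-K_i=D(I+\Delta)\ge\frac{|\Delta|^2}{4(1+|\Delta|)},\qquad I+\Delta=\Sigma_i^{-1/2}\Sigma\Sigma_i^{-1/2}.\tag{4}$$
Second, let $\gamma_\Sigma$ be the density of $m$ independent $N(0,\Sigma)$ rows. Then $\gamma_I=e^{-mK_i}\gamma_{\Sigma_i}$ on the fibre.

Call a transcript *tame* if $K_i\le2\tau+1$. Its prefixes are then tame too. Moreover $\Sigma_i$ is *moderate*, meaning that $cI\preceq\Sigma_i\preceq CI$ and $|\Sigma_i-I|\le C$.

To *whiten* by $\Sigma$ is to replace $Z$ by $Z\Sigma^{-1/2}$, each measurement $M$ by $\Sigma^{1/2}M\Sigma^{1/2}$, and each subspace $H\subset\mathbb R^N$ by $\Sigma^{1/2}H$. The answers are unchanged.

**Step 3: auxiliary measurements.** For a space $\mathcal L$ of symmetric matrices with orthonormal basis $(U_j)$, put $R(\mathcal L)=\sum U_j^2$. This matrix has trace $\dim\mathcal L$. Adding a dimension to $\mathcal L$ adds to it a matrix between $0$ and $I$.

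We maintain a subspace $H\subset\mathbb R^N$ of heavily used directions, initially zero. Let $P$ project onto $H^\perp$, and let $\mathrm{Sym}(H)$ be the space of symmetric matrices supported on $H$.

Before each round, compute $R$ for the span of all requests of the algorithm, including those of this round. While $\|PRP\|>\rho$, add a top eigenvector of $PRP$ to $H$. Then measure a basis of $\mathrm{Sym}(H)$. Only then does the new $H$ come into force, and the round begins.

Each addition raises $\operatorname{tr}R(I-P)$ by more than $\rho$. This trace never decreases and is at most $Cm$. Thus $\dim H\le Cm^{1/3}$, and these measurements number $O(\rho)$.

In addition, just after each step $s\ge0$ divisible by $L$, we measure $\Sigma_s^{-1}e_0e_0^\top\Sigma_s^{-1}$ if $\Sigma_s$ exists.

Let $H_i$ and $P_i$ be those in force at step $i$. They are known before $v_i$ is, and
$$\mathrm{Sym}(H_i)\subset\mathcal L_i,\qquad\|P_iR(\mathcal L_i)P_i\|\le C\rho.\tag{5}$$
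Call $Z$ *regular at $i$* if, for a constant $C_1$ fixed in Step 7,
$$C_1^{-1}<\frac{|ZMP_i|^2}{m|MP_i|^2}<C_1\qquad\text{for all }M\in\mathcal L_i\text{ with }MP_i\ne0.\tag{6}$$

Whitening by a moderate $\Sigma$ changes only the constants in (5) and (6). For (5), the whitened norm is the supremum, over nonzero $\phi\perp H_i$, of the trace of the form $M\mapsto|\Sigma^{1/2}M\phi|^2/|\Sigma^{-1/2}\phi|^2$ relative to the form $|\Sigma^{1/2}M\Sigma^{1/2}|^2$ on $\mathcal L_i$. Both forms change by bounded factors. For (6), let $\tilde P$ be the whitened projection. Then $\Sigma^{1/2}\tilde P\Sigma^{1/2}$ represents the form $z\mapsto\min_{w\in H_i}|\Sigma^{1/2}(z-w)|^2$, so it lies between $cP_i$ and $CP_i$.

**Step 4: stability.** Define
$$G_i(\Sigma)=\big(\operatorname{tr}M_j\Sigma M_k\Sigma\big)_{j,k\le i},\qquad S_i(\Sigma)=V_iG_i(\Sigma)^{-1}V_i^\top,\qquad V_i=[M_1e_0,\dots,M_ie_0].$$
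Let $\sigma_j(\Sigma)$ be the distance from $M_j$ to $\mathcal L_{j-1}$ after whitening by $\Sigma$, so that $\det G_i=\prod_{j\le i}\sigma_j^2$. For fixed $\Sigma$, Gram–Schmidt shows that $S_j-S_{j-1}$ is positive semidefinite of rank at most one.

We have $\|V_i\|\le1$. On moderate matrices, $cI\preceq G_i\preceq CI$, and $G_i$, $S_i$ and $\ln\sigma_j$ are $C$-Lipschitz for the operator norm.

Suppose that two moderate matrices $\Sigma,\Sigma'$ agree as bilinear forms on $H_i$. We claim that
$$|G_i(\Sigma')-G_i(\Sigma)|+|S_i(\Sigma')-S_i(\Sigma)|\le C\sqrt\rho\,|\Sigma'-\Sigma|.\tag{7}$$
Indeed, $X=\Sigma'-\Sigma$ satisfies $X=XP_i+P_iX(I-P_i)$, and the entries of the first difference are $\operatorname{tr}M_jXM_k(\Sigma+\Sigma')$. Apply Bessel's inequality over $j$ for the first part of $X$, and over $k$ for the second. Each part contributes a squared norm of at most $C\sum_k|XP_iM_k|^2$, which is at most $C\rho|X|^2$ by (5). The bound for $S_i$ follows from that for $G_i$.

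In particular, $\ln\det G_i$ and $\operatorname{tr}S_i$ change by at most $Cm^{5/6}|\Sigma'-\Sigma|$.

**Step 5: the mass of one fibre.** Fix a tame transcript $v$ of length $i$. Let $\mu_v$ be $\gamma_I$ times the fibre measure, restricted to the matrices regular at $i$. Put
$$w_i(v)=(m/4\pi)^{i/2}\det G_i(\Sigma_i)^{-1/2}e^{-mK_i}.$$
We claim that $\mu_v$ has mass at most $e^{CE}w_i(v)$. We also claim that, after whitening by $\Sigma_i$, every symmetric $X$ with $|X|\le1$ and every $a>0$ satisfy
$$\mu_v\{|\langle X,W-I\rangle|\ge a\}\le w_i(v)\,e^{CE-cm\min(a,a^2)}.\tag{8}$$

Consider any moderate $\Sigma$ which agrees with $\Sigma_i$ on $H_i$, and whiten by it. Split $Z=[Z_H,x]$ along $H=H_i$ and $H^\perp$, and put $h=\dim H$. On the fibre, $Z_H^\top Z_H=mI$.

In orthonormal coordinates, the density of $Z_H^\top Z_H/m$ at $I$ is at most $C^h(m/4\pi)^{h(h+1)/4}$. To see this, expose the columns one by one. Their inner products with earlier columns are $N(0,m)$. When these vanish, the squared norm is a chi-square variable with density at most $C/\sqrt m$.

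Next, fix $Z_H$. Take an orthonormal basis $U_j=\left(\begin{smallmatrix}0&B_j\\B_j^\top&T_j\end{smallmatrix}\right)$, $j\le k$, of the complement of $\mathrm{Sym}(H)$ in $\mathcal L_i$. The functions $F_j=\sqrt{m/2}\,\langle U_j,W-I\rangle$ of $x$ have the form in the lemma, with
$$l_j=\sqrt{2/m}\,Z_HB_j,\qquad Q_jx=xT_j/\sqrt{2m},\qquad\nabla F_j=\sqrt{2/m}\,ZU_jP .$$
Let $\Pi$ project each column of $x$ onto the range of $Z_H$. Then $\sum|\Pi Q_j|^2\le kh/m$. By (5) and (6), the lemma applies with $\eta=C\rho/m$.

Multiply the two density bounds and return to the coordinates $v$. This contributes $\det G_i(\Sigma)^{-1/2}$, which (7) compares with $\det G_i(\Sigma_i)^{-1/2}$. We obtain
$$\int_{\text{regular part of the fibre}}\gamma_\Sigma\le e^{CE}(m/4\pi)^{i/2}\det G_i(\Sigma_i)^{-1/2}.\tag{9}$$
The choice $\Sigma=\Sigma_i$ gives the first claim.

For (8), whiten by $\Sigma_i$ and put $s=\min(a,1)/10$. Obtain $X'$ from $\pm sX$ by replacing its $H\times H$ block by $-B(I-T)^{-1}B^\top$, where $B$ and $T$ are its off-diagonal and $H^\perp\times H^\perp$ blocks. This does not alter the inner product with $W-I$ on the fibre, and $|X'|\le2s$. The matrix $\Sigma=(I-X')^{-1}$ has $H\times H$ block $I$, and
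$$\gamma_I\,e^{\frac m2\langle X',W-I\rangle}\le e^{2ms^2}\gamma_\Sigma.$$
Markov's inequality and (9) give (8).

**Step 6: summing over transcripts.** We claim that, for $s\le i\le n$,
$$\int_{\text{tame}}w_i(v)\,e^{m(K_i-K_s)/2}\,dv\le2^{(i-s)/2}e^{CE}.\tag{10}$$

Cut $(0,i]$ into $O(m^{1/6})$ intervals $(a,a']$ of length at most $m^{5/6}$. On one interval, put $\omega=\sqrt{K_{a'}-K_a}$. By (4), the matrices $\Sigma_a,\dots,\Sigma_{a'}$ are within $C\omega$ of $\Sigma_{a'}$. Step 4 then gives
$$\begin{aligned}\sum_{a<j\le a'}\ln\sigma_j(\Sigma_{j-1})^2&=\ln\det G_{a'}(\Sigma_{a'})-\ln\det G_a(\Sigma_{a'})+O(m^{5/6}\omega)\\&=\ln\det G_{a'}(\Sigma_{a'})-\ln\det G_a(\Sigma_a)+O(m^{5/6}\omega).\end{aligned}$$
The numbers $\omega$ sum to $O(m^{1/12})$, by Cauchy–Schwarz. Telescoping, we get
$$w_i(v)\le e^{CE}\prod_{j\le i}\sqrt{\frac m{4\pi}}\;\frac{e^{-m(K_j-K_{j-1})}}{\sigma_j(\Sigma_{j-1})}.$$

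Put $\xi_j=(v_j-\langle M_j,\Sigma_{j-1}\rangle)/\sigma_j(\Sigma_{j-1})$. After whitening by $\Sigma_{j-1}$, this is the inner product of $\Sigma_j-\Sigma_{j-1}$ with a unit matrix. So (4) gives $K_j-K_{j-1}\ge\xi_j^2/(4+4|\xi_j|)$. For $a\in\{\frac12,1\}$,
$$\sqrt{\frac m{4\pi}}\int e^{-am\xi^2/(4+4|\xi|)}\,d\xi\le a^{-1/2}(1+C/\sqrt m).$$
Integrating $v_i,v_{i-1},\dots,v_1$ in this order proves (10).

**Step 7: the run stays tame and regular.** Let $\mathcal G_i$ be the event that the transcript is tame at $i$ and that $Z$ is regular at every $j\le i$. On this event, the gradients of the first $i$ measurements are independent, by (6) and the injectivity of $Z$ on $H_i$. Applying the coarea formula once per measurement gives, for every event $\mathcal E$,
$$\Pr(\mathcal G_i\cap\mathcal E)\le\int_{\text{tame}}\mu_v(\mathcal E)\,dv .$$
No smoothness of the algorithm is needed, because $M_j$ is constant on each fibre of length $j-1$. With (10), the bounds of Step 5 thus become probability bounds, even when $X$ depends on $v$.

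We show that $\Pr(\mathcal G_i\setminus\mathcal G_{i+1})\le e^{-cm}$. Whiten by $\Sigma_i$.

*Tameness.* By (10) with $s=0$, we may discard the event $K_i>2\tau$. Let $U$ be a unit normal to $\mathcal L_i$ in $\mathcal L_{i+1}$. By (8), we may assume that $\xi=\langle U,W-I\rangle$ has $|\xi|\le1/2$. Then $I+\xi U$ is feasible at step $i+1$, and the identity in (4) gives $K_{i+1}\le K_i+1$.

*Regularity.* Let $P$ project onto $H_{i+1}^\perp$. Let $(U_j)$ be an orthonormal basis of the complement of $\mathrm{Sym}(H_{i+1})$ in $\mathcal L_{i+1}$, and let $\mathcal S$ be the unit sphere of this complement. On $\mathcal S$ we have $|UP|^2\ge1/2$. It suffices to bound the quadratic form
$$\langle UPU,W-I\rangle=|ZUP|^2/m-|UP|^2$$
by $1/4$ in absolute value on $\mathcal S$. The whitened ratio in (6) then lies in $[1/2,3/2]$, and undoing the whitening determines $C_1$. In turn, a bound of $1/8$ on a $1/4$-net $\mathcal N$ of $\mathcal S$ suffices, and we may take $\#\mathcal N\le9^n$.

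For a standard Gaussian matrix $\Gamma$, consider the matrix series $(\langle\Gamma,U_jPU_k\rangle)_{jk}$. Its variance parameter is $\sup_{U\in\mathcal S}\sum_k|UPU_k|^2\le C\rho$, by (5). Hence
$$\mathbb E\sup_{U\in\mathcal S}\langle\Gamma,UPU\rangle\le C\sqrt{\rho\ln m}.$$
By Sudakov's inequality, $\{UPU:U\in\mathcal S\}$ contains an $m^{-1/10}$-net of cardinality $e^{o(m)}$.

For $U\in\mathcal N$, write $UPU$ as a point of this second net plus a remainder of norm at most $m^{-1/10}$. By (8), a given net point contributes more than $1/16$ on a set of mass at most $w_ie^{-cm}$. A given remainder does so on a set of mass at most $w_ie^{-cm^{1.1}}$. Both union bounds succeed.

It follows that $\mathcal G_n$ holds with high probability. We work on this event from now on.

**Step 8: progress is bounded by a trace.** We claim that, with high probability,
$$y_i\le1+\frac2m\operatorname{tr}S_i(\Sigma_i)+C\theta^{1/8}\qquad\text{for all }i\le n.\tag{11}$$

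Fix $s$ divisible by $L$ and $s<i\le\min(s+L,n)$. Whiten by $\Sigma_s$, so that $\Sigma_i$ becomes $I+\Delta$, and let $e=\Sigma_s^{-1/2}e_0/\sqrt{y_s}$, a unit vector. Outside probability $\exp(-m^{0.9})$,
$$|\Delta|^2\le C\theta,\qquad|e^\top\Delta e|\le\theta^2.\tag{12}$$
For the first bound, (10) lets us assume $K_i-K_s\le2L/m$, and (4) applies. For the second, $ee^\top\in\mathcal L_i$ by Step 3. Hence $e^\top\Delta e=\langle ee^\top,W-I\rangle$, and (8) applies at time $s$.

Let $U_{s+1},\dots,U_i$ continue an orthonormal basis of $\mathcal L_s$ by Gram–Schmidt, in these whitened coordinates. Put
$$\zeta_j=\langle U_j,W-I\rangle=\langle U_j,\Delta\rangle,\qquad u_j=U_je.$$
We have $\Delta\perp\mathcal L_s$ and $(I+\Delta)^{-1}-I\in\mathcal L_i$. Therefore $|\Delta-\sum\zeta_jU_j|\le C\theta$, and
$$y_i/y_s=e^\top(I+\Delta)^{-1}e\le1+\Big|\sum\zeta_ju_j\Big|^2+C\theta^{3/2}.\tag{13}$$

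On transcripts satisfying (12), inequality (4) gives $K_i-K_s\ge|\zeta|^2/4-C\theta^{3/2}$. Step 4 gives
$$\ln\det G_i(\Sigma_i)=\ln\det G_s(\Sigma_s)+\sum_{s<j\le i}\ln\sigma_j(\Sigma_s)^2+O(m\theta^{3/2}).$$
Given the past, $dv_j=\sigma_j(\Sigma_s)\,d\zeta_j$. So on these transcripts, $w_i\,dv$ is at most $e^{Cm\theta^{3/2}}w_s\,dv_{\le s}$ times the law of independent $N(0,2/m)$ variables $\zeta_j$.

Under that law the $u_j$ are predictable; set them to zero once the transcript is no longer tame. Their Gram matrix has norm at most one, because the $U_j$ are orthonormal. Write
$$\Big|\sum\zeta_ju_j\Big|^2-\frac2m\sum|u_j|^2=\sum\Big(\zeta_j^2-\frac2m\Big)|u_j|^2+2\sum\zeta_ja_j,\qquad a_j=\sum_{k<j}\langle u_j,u_k\rangle\zeta_k .$$
By dyadic decomposition, taking the strictly triangular part of an $L\times L$ matrix multiplies its norm by at most $\lceil\log_2L\rceil$. Hence $|\zeta|^2\le C\theta$ implies $\sum a_j^2\le C\theta\ln^2m$.

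Apply Bernstein's martingale inequality to the first sum, and the exponential martingale $\exp(\lambda\sum\zeta_ja_j-\lambda^2\sum a_j^2/m)$ to the second. The Gaussian probability that $|\zeta|^2\le C\theta$ and the right-hand side exceeds $\theta^{9/8}$ is at most $2\exp(-cm\theta^{5/4}/\ln^2m)$. This exponent dominates both $m\theta^{3/2}$ and $E$.

So, in the actual run, with high probability and for all such pairs $(s,i)$, inequality (13) gives
$$y_i-y_s\le\frac2m\,y_s\sum|u_j|^2+C\theta^{9/8}.$$

In the original coordinates,
$$y_s\sum|u_j|^2=\operatorname{tr}\big[\Sigma_s\big(S_i(\Sigma_s)-S_s(\Sigma_s)\big)\big].$$
We make three replacements in this expression.

- Removing the leading factor $\Sigma_s$ costs $O(\sqrt m)$, since $|\Sigma_s-I|\le C$.
- Replacing both arguments $\Sigma_s$ by $\Sigma_i$ costs $O(m\theta^{3/2})$, since the change has rank at most $2L$ and norm $O(\sqrt\theta)$.
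- Replacing $S_s(\Sigma_i)$ by $S_s(\Sigma_s)$ costs $O(m^{5/6})$, by (7).

Thus $y_i-y_s\le\frac2m\big(\operatorname{tr}S_i(\Sigma_i)-\operatorname{tr}S_s(\Sigma_s)\big)+C\theta^{9/8}$. Summing over $O(1/\theta)$ intervals, starting from $y_0=1$, proves (11).

**Step 9: the trace has only $N$ terms.** Fix $k\le i$, and let $s=s(k)\le k$ be any index with $\mathrm{Sym}(H_k)\subset\mathcal L_s$.

For any vector $g$, the number $g^\top S_k(\Sigma_s)g$ is the squared norm of a projection: that of the symmetrised product of $\Sigma_s^{-1/2}g$ and $\Sigma_s^{-1/2}e_0$ onto the whitened $\mathcal L_k$. Consequently
$$S_k(\Sigma_s)\preceq\tfrac12\big(y_s\Sigma_s^{-1}+\Sigma_s^{-1}e_0e_0^\top\Sigma_s^{-1}\big).$$
The matrices $\Sigma_s$ and $\Sigma_i$ are moderate and agree on $H_k$. By (7), $S_k(\Sigma_i)\preceq\frac12y_sI+X$ for some symmetric $X$ with $|X|\le C\sqrt\rho$.

Put $r=\lceil m^{5/6}\rceil$, and order eigenvalues decreasingly. The difference $S_i(\Sigma_i)-S_k(\Sigma_i)$ has rank at most $i-k$, so interlacing gives
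$$\lambda_{r+1+i-k}\big(S_i(\Sigma_i)\big)\le\lambda_{r+1}\big(S_k(\Sigma_i)\big)\le\tfrac12y_{s(k)}+C\sqrt{\rho/r}.$$
The matrix $S_i(\Sigma_i)$ has at most $\min(i,N)$ nonzero eigenvalues, each at most $C$. Summing them and using (11), we obtain, uniformly in $i\le n$,
$$y_i\le1+\frac1m\sum_{\max(0,i-N)<k\le i}y_{s(k)}+o(1).\tag{14}$$

For (i), take $s(k)=k$. The numbers $Y_\beta(i/m)$ satisfy (14) with equality, up to $o(1)$. The discrete Grönwall inequality gives $y_i\le Y_\beta(i/m)+o(1)$. The output is evaluated by step $tm+o(m)$, so (3) concludes.

For (ii), let $i_g$ be the number of measurements made when generation $g$ begins, for $0\le g<T$. Let $i_T$ be their number once the output has been evaluated. Take $s(k)=i_g$ for the measurements of generation $g$, which Step 3 permits, and $s(k)=k$ for the $o(m)$ others. As the $y_k$ are bounded, (14) becomes
$$y_{i_g}\le1+\frac\beta q\sum_{j=\max(0,g-q)}^{g-1}y_{i_j}+o(1).$$
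By induction $y_{i_T}\le Y^q_T+o(1)$, and (3) concludes again. ∎

### 2.2 Upper bound

Inequality (14) suggests that one should always probe the coordinates which have waited longest. Take $q$ disjoint blocks of $p=\lfloor d/q\rfloor$ coordinates, and start from $x_0=0$. Let $w_j$ be the standard normal quantile of level $j/(p+1)$; asymptotically, these are the weights of [2]. Generation $k=0,\dots,T-1$ runs as follows.

1. Rank the $p$ points $x_k+e_i/d$ by increasing fitness, where $i$ ranges over block $k\bmod q$.
2. Form the unit vector $h_k=\sum_iw_{\mathrm{rank}(i)}e_i/|w|$.
3. Let $x_{k+1}$ be the best of the points $\sum_{j\le k}c_jh_j$ with $c_j\in\mathbb Z/\ln d$ and $|c_j|\le\ln d$.

The output is $x_T$. For fixed $T$, the third step costs a polylogarithmic number of evaluations. So this is a comparison-based $(q,T)$-algorithm.

**Theorem 2.** *Let $m\to\infty$ with $d/m\to\beta\in(0,\infty]$.*

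*(i) For fixed $t,\delta>0$, some comparison-based algorithm using at most $tm$ evaluations has $f(\hat x)\le1/Y_\beta(t)+\delta$ with high probability.*

*(ii) If $\beta<\infty$ and $q,T$ are fixed, the algorithm above has $f(x_T)\to1/Y^q_T$ in probability.*

**Remark.** Step 1 extends the Gaussian bidiagonalisation of [18], which is the case $q=1$.

**Proof.**

**Step 1: an ideal algorithm.** Let $A_k$ be the submatrix of $A$ for block $k\bmod q$. Start from $\bar x_0=0$. Put $r_k=A\bar x_k-b$ and $g_k=A_k^\top r_k$, viewed as a vector of $\mathbb R^d$ supported on that block. Let $\bar x_{k+1}$ minimise $f$ on $\operatorname{span}(g_0,\dots,g_k)$. Write $\bar y_k=m/|r_k|^2$, with $\bar y_k=0$ for $k<0$. We claim that
$$\bar y_{k+1}=\bar y_k+(\bar y_k-\bar y_{k-q})\,\chi^2/\chi'^2,\tag{15}$$
where $\chi^2$ and $\chi'^2$ are chi-square variables with $p-\lfloor k/q\rfloor$ and $m-k-1$ degrees of freedom.

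Condition on $b$ and on $(g_j,Ag_j)$ for $j<k$. Let $\mathcal R$ and $\mathcal V$ be spanned respectively by the $r_j$ and the $g_j$ from earlier visits to the current block. We have made only adaptive linear observations of $A$. So the compression of $A_k$ from $\mathcal V^\perp$ to $\mathcal R^\perp$ is still standard Gaussian.

Let $\mathcal A=\operatorname{span}(Ag_j:j<k)$. Then $r_k\perp\mathcal A$ and $r_k-r_j\in\mathcal A$, so $\langle r_j,r_k\rangle=|r_k|^2$ for $j\le k$. The projection of $r_k$ on $\mathcal R$ is therefore $a\,r_{k-q}$, with $a=\bar y_{k-q}/\bar y_k$; it is zero at a first visit. The remainder $r'$ satisfies
$$|r'|^2=\langle r',r_k\rangle=(1-a)|r_k|^2.$$

We have $A_k^\top\mathcal R=\mathcal V$, and $g_k\perp\mathcal V$ because $r_k\perp\mathcal A$. So $g_k$ is the projection of $A_k^\top r'$ on $\mathcal V^\perp$, and $|g_k|=\chi|r'|$. Given $g_k$ as well,
$$Ag_k/|g_k|=\chi\,r'/|r'|+\omega,$$
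where $\omega$ is standard Gaussian in $(\mathcal R+\mathbb Rr_k)^\perp$.

The space $\mathcal A+\mathbb Rr_k$ has dimension $k+1$ and contains $\mathcal R$. Modulo $\mathcal A$, the new direction thus has a component $\chi\sqrt{1-a}$ along $r_k$, and an orthogonal component of length $\chi'$. Hence
$$|r_{k+1}|^2=|r_k|^2\frac{\chi'^2}{\chi'^2+(1-a)\chi^2},$$
which is (15). Since $\bar y_0\to1$ and $\chi^2/\chi'^2\to\beta/q$, taking differences in (1) shows that $\bar y_k\to Y^q_k$.

**Step 2: ranks suffice.** All estimates in this step hold with high probability.

The $g_k$ are orthogonal, and $|g_k|=\Theta(m)$ because $Y^q_k$ is strictly increasing in $k$. The matrix $A/\sqrt m$ has bounded norm. It maps each $g_k/|g_k|$ to a vector at distance at least $\chi'/\sqrt m\to1$ from the span of the earlier images. So on $\operatorname{span}(g_0,\dots,g_k)$, the Hessian of $f$ is bounded above and below, and the minimiser is bounded.

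Assume by induction that $|x_k-\bar x_k|\to0$ and $|h_j-g_j/|g_j||\to0$ for $j<k$. The algorithm ranks the entries of $A_k^\top(Ax_k-b)$, each perturbed by $|Ae_i|^2/(2d)=O(1)$. Call this perturbed vector $\tilde g$. Then $|\tilde g-g_k|=o(m)$.

By rotation invariance within the block, the direction of $g_k$ is uniform. The empirical law of its rescaled entries therefore tends to $N(0,1)$ in quadratic Wasserstein distance, as does that of the $w_j$. So some permutation of $w/|w|$ is within $o(1)$ of $g_k/|g_k|$.

Among all permutations, $h_k$ maximises the inner product with $\tilde g$. Hence $|h_k-g_k/|g_k||\to0$. The bounds on the Hessian and the vanishing mesh of the grid now give $|x_{k+1}-\bar x_{k+1}|\to0$. This proves (ii).

**Step 3: many blocks.** If $\beta=\infty$, use only $\lceil tm\rceil$ coordinates; nothing is lost, since $Y_t(t)=e^t$. For finite $\beta$, take $t'<t$ and $T=\lfloor qt'/\beta\rfloor$. The cost is at most $t'm+o(m)$.

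Equation (1) replaces the integral defining $Y_\beta$ by a Riemann sum of mesh $\beta/q$. By Grönwall's inequality, $Y^q_T\to Y_\beta(t')$ as $q\to\infty$. Taking $t'$ close to $t$ and $q$ large proves (i). ∎

## 3 Algorithms & their rates

Section 3.1 reads the optimal rates from the curve. Section 3.2 returns to the sphere functions of [5].

### 3.1 Optimal rates, and conjugate gradients

For finite $\beta\ne1$, let $\varphi$ be the nonzero real solution of $\varphi=1-e^{-\beta\varphi}$. It has the sign of $\beta-1$. For $\beta=\infty$, put $\varphi=1$.

**Corollary 3.** *Consider a fixed $\varepsilon>0$ with $\varepsilon^2<\min(1,\beta)$, and let $m\to\infty$ with $d/m\to\beta$. The number of evaluations needed to reach $f-\min f\le\varepsilon^2$ with high probability is $(t_\beta(\varepsilon)+o(1))\,m$, both with exact values and with comparisons only. As $\varepsilon\to0$,*
$$t_\beta(\varepsilon)=\frac{2\ln(1/\varepsilon)}{|\varphi|}+O_\beta(1)\quad(\beta\ne1),\qquad t_1(\varepsilon)=\frac1{2\varepsilon^2}+O(1).$$

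**Proof.** We have $\min f\to(1-\beta)_+$, and $Y_\beta$ is continuous and strictly increasing. By Theorems 1 and 2, $t_\beta(\varepsilon)$ is the solution of $1/Y_\beta(t)=(1-\beta)_++\varepsilon^2$.

The equation for $Y_\beta$ is a renewal equation with kernel $\mathbf 1_{[0,\beta]}$, and $\int_0^\beta e^{-\varphi s}ds=1$. The renewal theorem [9, Ch. XI] gives, with positive constants $c_\beta$:

- $Y_\beta(t)\sim c_\beta e^{\varphi t}$ for $\beta>1$;
- $Y_1(t)=2t+O(1)$;
- $(1-\beta)^{-1}-Y_\beta(t)\sim c_\beta e^{\varphi t}$ for $\beta<1$.

Solving for $t$ gives the result. ∎

For $q=1$, the ideal algorithm is conjugate gradients on the normal equations, at a cost of $d$ evaluations per gradient. Then $Y^1_T=1+\beta+\dots+\beta^T$, in agreement with [16]. By Theorem 1(ii), this is optimal when evaluations come in generations of $d$ points. Smaller generations do better, as the rates of decrease of $\ln f$ per $m$ evaluations show:

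| $\beta$ | 1.1 | 1.5 | 2 | 3 | 5 |
|---|---|---|---|---|---|
| Optimal rate $\varphi$ | 0.176 | 0.583 | 0.797 | 0.940 | 0.993 |
| Conjugate gradients, $(\ln\beta)/\beta$ | 0.087 | 0.270 | 0.347 | 0.366 | 0.322 |

As $\beta\to1$ we have $\varphi\sim2(\beta-1)$, so the ratio tends to two. A factor of two is classical for cyclic relaxation on two-cyclic matrices [11]. Here it appears on dense random matrices, and no algorithm can exceed it.

For $\beta<1$, the function $f$ is strongly convex, with condition number tending to $\kappa=\big((1+\sqrt\beta)/(1-\sqrt\beta)\big)^2$. As $\kappa\to\infty$, we have $|\varphi|\sim8/\sqrt\kappa$. Randomised algorithms with exact values therefore need
$$\big(\tfrac18-o(1)\big)\,d\sqrt\kappa\,\ln(1/\varepsilon^2)$$
evaluations in the worst case on such quadratics. The limits are taken in the order $d\to\infty$, $\varepsilon\to0$, $\kappa\to\infty$. In this regime, we thus obtain the joint dependence asked for in [8,21].

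### 3.2 Invariance with respect to useless variables

**Corollary 4.** *Consider the functions $f(x)=|P(x-x^*)|^2$ with $f(0)=1$, where $P$ is an orthogonal projection of rank $m$ in $\mathbb R^d$. Fix $t,\delta>0$, and let $m\to\infty$ with $d/m^2\to\infty$. Some comparison-based algorithm, given $m$, reaches $f\le e^{-t}+\delta$ within $tm$ evaluations on each of these functions, with high probability. On a uniformly rotated instance, every algorithm with this budget has $f(\hat x)\ge e^{-t}-\delta$ with high probability.*

**Proof.** A uniformly rotated instance is $|Ox-b/|b||^2$, where $O$ consists of $m$ rows of a Haar orthogonal matrix and $b$ is an independent Gaussian vector. By rotation invariance, as in Step 1 of Theorem 1, we may assume that the run involves only the first $k=\lceil(t+1)m\rceil$ columns of $O$.

When $mk=o(d)$, these columns multiplied by $\sqrt d$ are within total variation $o(1)$ of a standard Gaussian matrix [14]. The run can then be simulated on the Gaussian problem by rescaling $x$ and $f$. One evaluation at the origin supplies the required value $|b|$, and $|b|^2/m\to1$. Theorem 1 applies.

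For the upper bound, optimise $z\mapsto f(\Gamma z/\sqrt m)$, where $\Gamma$ is a $d\times\lceil tm\rceil$ standard Gaussian matrix. This is the Gaussian problem with $b$ rescaled to norm $\sqrt m$. The proof of Theorem 2 uses only that $b$ is independent of $A$ and that $|b|^2/m\to1$. ∎

Without useless variables, $m+1$ exact values locate the optimum of the sphere. With sufficiently many, dividing the distance to the optima by a fixed factor $1/\varepsilon$ costs $(2+o(1))\,m\ln(1/\varepsilon)$ evaluations. The progress rate $1/2$ of [2] is then a limit for all algorithms.

## 4 Conclusion

On large Gaussian least-squares problems, with a budget proportional to $m$, one delay equation gives the best achievable fitness for every ratio of unknowns to equations. Ranks are enough to approach it. Exact values therefore save no evaluations to first order, whether or not there are useless directions. The statements are asymptotic, and the error terms in our proof are too large to give guarantees at moderate sizes.

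**Further work.**

(a) Our budget is $tm$ with $t$ fixed. The curve cannot hold for all budgets, since $O(d^2)$ exact values determine $f$. We do not know where it first fails.

(b) Corollary 4 needs $d\gg m^2$. The optimal curve for the sphere with $d/m$ bounded is not determined here.

(c) Variables with small but nonzero impact lead to other Hessian spectra. It would be interesting to find what replaces $Y_\beta$ for a general spectrum.

## References

1. Y. Akimoto, A. Auger, N. Hansen. Quality gain analysis of the weighted recombination evolution strategy on general convex quadratic functions. arXiv:1608.04813.
2. D. V. Arnold. Optimal weighted recombination. FOGA, 2005.
3. A. Barvinok, J. Hartigan. Maximum entropy Gaussian approximations for the number of integer points and volumes of polytopes. Adv. Appl. Math., 2010.
4. A. Barvinok, M. Rudelson. When a system of real quadratic equations has a solution. Adv. Math., 2022.
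5. V. Berthier, O. Teytaud. On the codimension of the set of optima: large scale optimisation with few relevant variables. Artificial Evolution, 2015.
6. M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth. The gradient complexity of linear regression. COLT, 2020.
7. I. Csiszár. I-divergence geometry of probability distributions and minimization problems. Ann. Probab., 1975.
8. Y. Dorn, D. Dvinskikh, T. Loginov, O. Osmanov, A. Shestakov, N. Tupitsa, A. Gasnikov. Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems. arXiv:2610.00345.
9. W. Feller. An Introduction to Probability Theory and Its Applications, vol. II. Wiley, 1971.
10. H. Fournier, O. Teytaud. Lower bounds for comparison based evolution strategies using VC-dimension and sign patterns. Algorithmica, 2011.
11. G. Golub, R. Varga. Chebyshev semi-iterative methods, successive overrelaxation iterative methods, and second order Richardson iterative methods. Numer. Math., 1961.
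12. J. Jägersküpper. Lower bounds for randomized direct search with isotropic sampling. Oper. Res. Lett., 2008.
13. K. Jamieson, R. Nowak, B. Recht. Query complexity of derivative-free optimization. NIPS, 2012.
14. T. Jiang, Y. Ma. Distances between random orthogonal matrices and independent normals. Trans. AMS, 2019.
15. P. Kerger. Closing the oracle-complexity gap in derivative-free convex optimization: a near-quadratic lower bound from exact function values. arXiv:2607.13335.
16. E. Paquette, T. Trogdon. Universality for the conjugate gradient and MINRES algorithms on sample covariance matrices. Comm. Pure Appl. Math., 2023.
17. F. Pedregosa, D. Scieur. Average-case acceleration through spectral density estimation. ICML, 2020.
18. J. Silverstein. The smallest eigenvalue of a large dimensional Wishart matrix. Ann. Probab., 1985.
19. J. Tropp. An introduction to matrix concentration inequalities. Found. Trends Mach. Learn., 2015.
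20. R. Vershynin. High-Dimensional Probability. Cambridge University Press, 2018.
21. W. Wu et al. Near-optimal exact-value zeroth-order complexity for smooth strongly convex optimization. arXiv:2609.18728.
22. H. Zhang, C. Zhang, Z. Qi, Z. Lin. Near-optimal lower bounds for randomized algorithms in exact value zeroth-order convex optimization. arXiv:2607.16558.
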